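\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\declared}{\mathbf{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\void}{a_{\emptyset}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\seq}{\boldsymbol{\sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Randomized Strategyproof Mechanisms with Polylogarithmic Approximation for Non-negative Additively Separable\\ Group Activity Selection}
\author{Claude}
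\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mechanisms without money for the \emph{additively separable Group Activity Selection Problem} (AS-GASP), in which $n$ agents hold private non-negative preferences for $m$ activities and private non-negative weights for one another. Deterministic strategyproof mechanisms cannot approximate the social welfare in this setting. The best ratio known for randomized ones is $m$, which can be attained without looking at the declarations at all. We show that strategyproofness in expectation is far less costly. Our main result is a randomized strategyproof mechanism with approximation ratio $O(\log^2(nm))$. The guarantee holds for each agent separately, relative to her ideal outcome, and the mechanism can be run in expected polynomial time in the real-arithmetic model. A second mechanism has ratio $10\sqrt m$, whatever the number of agents. Finally, we prove that the weights must be used: when $n\ge m^3$, no strategyproof mechanism that ignores them has ratio below $m/2$.
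\end{abstract}

\section{Introduction}
In the \emph{Group Activity Selection Problem}~\cite{darmann}, agents are to be distributed among activities that take place at the same time, and they care both about what they do and about whom they do it with. Typical examples are students choosing electives and employees choosing an office. In the \emph{additively separable} version (AS-GASP)~\cite{bilo}, an agent has a numerical preference for each activity and a numerical weight for each other agent. She adds up the values of her activity and of her companions.

When these numbers are private, one would like a \emph{strategyproof} mechanism that achieves high social welfare without payments. Flammini and Varricchio~\cite{FV22} studied this question for non-negative values. They proved that no deterministic strategyproof mechanism has a bounded approximation ratio. For randomized mechanisms and $m$ activities they obtained an upper bound of $m$ and a lower bound of $2-\frac{2}{m+1}$. Fomenko and Varricchio~\cite{FV26} subsequently relaxed the incentive requirement to \emph{non-obvious manipulability} (NOM), under which the ratio $2-\frac1m$ is attainable deterministically and in polynomial time.

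This leaves open how much welfare strategyproofness actually costs. The ratio $m$ is achieved by sending everybody to the same uniformly random activity. To our knowledge, it was not known whether a strategyproof mechanism can do asymptotically better by reading the declarations.

\paragraph{Our Contribution.}
We show that the cost is at most polylogarithmic. Throughout, preferences and weights are arbitrary non-negative reals, with no normalization, and strategyproofness refers to expected utility. As in~\cite{FV26}, an agent may be left without an activity. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Strategyproof mechanisms & Upper bound & Lower bound\\
\midrule
Deterministic & --- & unbounded~\cite{FV22}\\
Randomized, ignoring weights & $m$ (trivial) & $m/2$ if $n\ge m^3$ (Thm.~\ref{thm:oblivious})\\
Randomized, previously & $m$~\cite{FV22} & $2-\frac2{m+1}$~\cite{FV22}\\
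Randomized, this paper & $O(\log^2(nm))$ (Thm.~\ref{thm:main}) & \\
 & $10\sqrt m$ (Thm.~\ref{thm:sqrt}) & \\
\bottomrule
\end{tabular}
\caption{Approximation ratios for non-negative preferences and weights.}
\label{tab:results}
\end{table}

Our main result (Theorem~\ref{thm:main}) is an exactly strategyproof mechanism that gives every truthful agent $i$, with preferences $p_i$ and weights $w_i$, an expected utility of at least
\[
\Omega\Big(\frac{1}{\log^2(nm)}\Big)\max_{a}p_i(a)+\frac14\sum_{j\neq i}w_i(j).
\]
Its approximation ratio is therefore $O(\log^2(nm))$. When $n$ is polynomial in $m$, this improves exponentially on the previous bound. The same guarantee can be obtained in expected polynomial time in the real-arithmetic model (Theorem~\ref{thm:time}). For very large populations, a simpler mechanism has ratio $10\sqrt m$, independently of $n$ (Theorem~\ref{thm:sqrt}).

The obstacle is that, if agents are often sent to their favorite activity, then agents with the same favorite often meet. An agent can thus imitate the preferences of her friends in order to join them. In a large population, no correlation of the assignments removes this effect unless it depends on the weights (Theorem~\ref{thm:oblivious}). On the other hand, the probability that two agents meet enters the utilities of both, so adjusting it for one of them disturbs the incentives of the other.

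We treat incentives and feasibility separately. An elimination process produces ``probabilities'' of attending and of meeting that are exactly truthful, but need not come from any lottery. A lottery requires the meeting probabilities to contain the correlations created by the attendance probabilities. We design a second truthful process that supplies these correlations, a third one that does the same for the second, and so on. The processes can be given doubly exponentially decreasing coefficients. After $O(\log\log(nm))$ steps, the remaining discrepancy is small enough to be removed exactly, one coordinate at a time. The proofs of two analytic lemmas are deferred to Appendix~\ref{sec:appendix}.

\paragraph{Related Work.}
Group activity selection was introduced by Darmann et al.~\cite{darmann}. Bil\`o et al.~\cite{bilo} defined the additively separable model, proved that welfare maximization is \textsf{NP}-hard, and gave a $(2-\frac1m)$-approximation for non-negative values.

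Approximate mechanism design without money~\cite{PT} has been applied to hedonic games~\cite{FKMZ}, to land allocation among friends~\cite{elkind}, and to the AS-GASP in~\cite{FV22}, which is the closest earlier work. Besides the bounds above, \cite{FV22} gives constant ratios when activities can be copied, and when both preferences and weights are binary. We make neither assumption.

Non-obvious manipulability~\cite{TM} only compares the best and the worst case of a declaration. It has been studied for hedonic games in~\cite{FFV} and for the AS-GASP in~\cite{FV26}. The NOM mechanism of~\cite{FV26} is deterministic and has a better ratio than ours. Our mechanisms instead make truthful reporting optimal against every profile of the other declarations.

Several of our tools are borrowed. The elimination process is that of Moulin mechanisms for cost sharing~\cite{moulin,MS}, and the link between truthfulness and convexity goes back to Rochet~\cite{rochet}. Lavi and Swamy~\cite{LS} realize a scaled truthful fractional allocation exactly by a lottery, in a setting with payments. Lemma~\ref{lem:affine} follows the equivalences between threshold and cascade models of Kempe, Kleinberg and Tardos~\cite{KKT}. Lemma~\ref{lem:extrap} is Richardson extrapolation at Chebyshev nodes, and its combination with analyticity resembles Barvinok's interpolation method~\cite{barvinok}. Bernoulli factories~\cite{NP,huber} were used to obtain exact incentive compatibility by Dughmi et al.~\cite{DHKN}.

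\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$ and $\RR_+=[0,\infty)$.

\subsection{The additively separable group activity selection problem}
There is a set $\agents$ of $n\ge2$ agents and a set $A=\{a_1,\dots,a_m\}$ of $m\ge2$ activities. (For $m=1$ it is optimal to put everybody together.) Agent $i$ has \emph{preferences} $p_i\in\RR_+^A$ and \emph{weights} $w_i\in\RR_+^{\agents\setminus\{i\}}$. An \emph{assignment} $\mathbf z$ specifies $z_i\in A\cup\{\void\}$ for each $i$, where $\void$ is the \emph{void activity}. The utility of $i$ is $0$ if $z_i=\void$, and otherwise
\[
u_i(\mathbf z)=p_i(z_i)+\sum_{j\ne i\,:\,z_j=z_i}w_i(j).
\]
The \emph{social welfare} is $\SW(\mathbf z)=\sum_iu_i(\mathbf z)$, and $\opt$ is its maximum. No assignment gives $i$ more than $\norm{p_i}_\infty+\norm{w_i}_1$, and hence
\begin{equation}\label{eq:opt}
\opt\le\sum_{i}\big(\norm{p_i}_\infty+\norm{w_i}_1\big).
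\end{equation}

\subsection{Mechanism Design Framework}
Agent $i$ has true values $v_i=(p_i^t,w_i^t)$ and submits a declaration $d_i=(p_i,w_i)$. A randomized \emph{mechanism} $\mech$ maps each profile $\declared$ to a lottery over assignments. It is \emph{$R$-approximate} if $\E[\SW(\mech(\declared))]\ge\opt/R$ for every $\declared$, both sides being evaluated on the declared values.

\begin{definition}[Strategyproofness]
A mechanism is \emph{strategyproof} (SP) if for all $i$, $v_i$, $d_i$ and $\declared_{-i}$,
\[
\E\,u_i(\mech(\declared_{-i},v_i))\ge\E\,u_i(\mech(\declared_{-i},d_i)),
\]
where $u_i$ is evaluated on $v_i$.
\end{definition}

The \emph{marginals} of a lottery are $x_i(a)=\Pr[z_i=a]$ for $a\in A$, and $y_{ij}=\Pr[z_i=z_j\ne\void]$ for $i\neq j$. The expected utility of $i$ is
\begin{equation}\label{eq:score}
p_i^t\cdot x_i+\sum_{j\ne i}w_i^t(j)\,y_{ij}.
\end{equation}
A \emph{rule} is any map from profiles to pairs $(x,y)$ with $x_i\in\RR^A$ and $y_{ij}=y_{ji}\in\RR$. These need not be the marginals of a lottery. We call \eqref{eq:score} the \emph{score} of $i$, and we call the rule \emph{truthful} if declaring $v_i$ always maximizes it. Truthful rules are closed under non-negative linear combinations and under adding a constant, that is, a pair $(x,y)$ that does not depend on $\declared$. A mechanism is SP if and only if its marginals form a truthful rule.

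\paragraph{Useful Notation.}
Our mechanisms are assembled from two kinds of lotteries.
\begin{itemize}
\item Given $b_i\in\RR_+^A$ with $\norm{b_i}_1\le1$, the lottery $\Ind(b)$ independently sends each agent $i$ to activity $a$ with probability $b_i(a)$, and otherwise to $\void$. Its marginals are $x_i=b_i$ and $y_{ij}=b_i\cdot b_j$.
\item Given $F\in[-2,2]^\agents$, the lottery $\Split(F)$ draws a uniform sign $s$. It then independently sends each $i$ to $a_1$ with probability $\frac12+\frac{sF_i}4$, and otherwise to $a_2$. Its marginals are $x_i(a_1)=x_i(a_2)=\frac12$ and $y_{ij}=\frac12+\frac18F_iF_j$.
\end{itemize}
We use the second lottery to offset the meetings caused by the first. If $\sigma$ is uniform in $\{\pm1\}^A$ and $F$ is a random vector, possibly dependent on $\sigma$, then for fixed $b_i,b_j\in\RR^A$ and $\alpha\in\RR$,
\begin{equation}\label{eq:center}
\E\big[(F_i-\alpha\,\sigma\cdot b_i)(F_j-\alpha\,\sigma\cdot b_j)\big]
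=\E[F_iF_j]-\alpha\, b_i\cdot\E[\sigma F_j]-\alpha\, b_j\cdot\E[\sigma F_i]+\alpha^2\, b_i\cdot b_j .
\end{equation}
If $\E[\sigma F_i]=b_i$ for all $i$, the right-hand side is $\E[F_iF_j]-(2\alpha-\alpha^2)\,b_i\cdot b_j$.

\section{Strategyproofness and Meeting Probabilities}
In this section we first show that good mechanisms have to use the weights. We then introduce the truthful rules on which both of our mechanisms rest.

\subsection{Mechanisms That Ignore the Weights}
\begin{theorem}\label{thm:oblivious}
If an SP mechanism does not depend on the declared weights and is $R$-approximate, then $1/R\le 1/m+\sqrt{m/n}$. In particular, $R\ge m/2$ when $n\ge m^3$.
\end{theorem}
\begin{proof}
The marginal $y_{ij}$ cannot depend on $p_i$. Otherwise, some change of $p_i$ would increase it, and this change would be profitable when $i$ has a sufficiently large weight for $j$ and no other weights.

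Let all weights be zero, and let $p_i$ be the indicator of an independent, uniformly random activity $f_i$. Then $\opt=n$. For $a,b\in A$ put $Z_{ab}=\sum_i(\one[f_i=a]-\frac1m)\one[z_i=b]$. We have
\[
\E\sum_{a,b}Z_{ab}^2=\sum_{i,j}\E\Big[\big(\one[f_i=f_j]-\tfrac1m\big)\,\one[z_i=z_j\ne\void]\Big]\le n,
\]
because the terms with $i\ne j$ vanish on averaging over $f_i$. By the Cauchy--Schwarz inequality,
$n/R-n/m\le\E\sum_aZ_{aa}\le\sqrt{mn}$.
\end{proof}

\subsection{The Exit Process}
Imagine a club whose members enjoy each other's company. An agent who values membership at $h$ may trade her probability of membership against probabilities of attending activities. The terms of the trade are described by the following object.

\begin{definition}[Menu]
A \emph{menu} is a function $V:\RR_+^A\times\RR_+\to\RR$, together with maps $\nabla V$ into $\RR^A$ and $\partial_hV$ into $[0,1]$, such that for all $(p,h)$ and $(p',h')$,
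\begin{equation}\label{eq:menu}
\nabla V(p,h)\cdot p'+\partial_hV(p,h)\,h'\le V(p',h'),\qquad\text{with equality if }(p',h')=(p,h).
\end{equation}
\end{definition}
Condition \eqref{eq:menu} holds for a convex, positively $1$-homogeneous function with its gradient in $p$ and its derivative in $h$. It implies that $V$ and $\partial_hV$ are non-decreasing in $h$.

Fix a menu $V_i$ for each agent, a symmetric matrix $K$ with non-negative entries, and a scale $\eta>0$. Given the declarations, set
\[
h_i(T)=\sum_{j\in T\setminus\{i\}}K_{ij}w_i(j)\quad(T\subseteq\agents),\qquad \varphi_i(h)=1-\partial_hV_i(\eta p_i,h).
\]
The \emph{exit process} draws independent uniform $U_i\in(0,1)$, starts from $S_0=\agents$, and iterates
\[
S_{r+1}=\{i\in S_r: U_i\ge\varphi_i(h_i(S_r))\}.
\]
It has stabilized by round $n$. Let $S=S_n$, and let $S^i$ be the final set obtained from the same draws when $\varphi_i$ is replaced by $0$, so that $i$ never leaves. The outputs are
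\[
t_i=\one[i\in S]\qquad\text{and}\qquad X_i=\nabla V_i\big(\eta p_i,h_i(S^i)\big).
\]

\begin{lemma}\label{lem:truthful}
The rule $x_i=\eta\,\E[X_i]$, $y_{ij}=\E[K_{ij}t_it_j]$ is truthful, and it gives a truthful agent $i$ the score $\E\,V_i(\eta p_i,h_i(S^i))$. The same holds if $K$ and the menus are drawn at random from a distribution that does not depend on $\declared$.
\end{lemma}
\begin{proof}
Call $T$ \emph{stable} if $U_j\ge\varphi_j(h_j(T))$ for all $j\in T$. The quantity $\varphi_j(h_j(T))$ can only grow when $T$ shrinks. By induction, every stable set is contained in every $S_r$, so $S$ is the largest stable set. Likewise, $S^i$ is the largest set satisfying the condition for all its members other than $i$. In particular $S\subseteq S^i$.

Let $h=h_i(S^i)$. If $U_i\ge\varphi_i(h)$, then $S^i$ is stable, and so $S=S^i\ni i$. Otherwise $U_i<\varphi_i(h)\le\varphi_i(h_i(S))$, and so $i\notin S$. Hence $t_it_j=\one[U_i\ge\varphi_i(h)]\,\one[j\in S^i]$.

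The set $S^i$ depends neither on $d_i$ nor on $U_i$. Put $h^t=\sum_{j\in S^i\setminus\{i\}}K_{ij}w^t_i(j)$. Averaging over $U_i$, the score of $i$ is the expectation of
\[
\nabla V_i(\eta p_i,h)\cdot\eta p_i^t+\partial_hV_i(\eta p_i,h)\,h^t .
\]
By \eqref{eq:menu}, this is at most $V_i(\eta p_i^t,h^t)$, with equality when $d_i=v_i$. The last claim follows by averaging.
\end{proof}

\subsection{The Law of the Exit Process}
The next two lemmas are needed only for the polylogarithmic bound. It is convenient to consider a more general process. Each agent $i$ independently draws a function $B_i:2^\agents\to\{0,1\}$ with $B_i(T)\ge B_i(T')$ whenever $T\subseteq T'$, and we iterate $S_{r+1}=\{i\in S_r:B_i(S_r)=0\}$. Let $\psi_i(T)=\Pr[B_i(T)=1]$. The exit process is of this form, with $\psi_i(T)=\varphi_i(h_i(T))$.

\begin{lemma}\label{lem:affine}
The probability of each final set is a fixed polynomial in the numbers $\psi_i(T)$, and it is affine in $\psi_i$ for each $i$.
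\end{lemma}
\begin{proof}
Fix a chain $\agents=T_0\supseteq\dots\supseteq T_n$. By monotonicity and independence, the probability that the process follows it is a product with one factor per agent. The factor is $\psi_i(T_r)-\psi_i(T_{r-1})$ if $i\in T_r\setminus T_{r+1}$, where $\psi_i(T_{-1})=0$. It is $1-\psi_i(T_{n-1})$ if $i\in T_n$. Now sum over the chains.
\end{proof}

One departure may trigger many others. We next show that, for suitable menus, the outcome nevertheless depends analytically on $K$, uniformly in $n$ and in the weights. We say that $\varphi:\RR_+\to\RR$ has \emph{Laplace norm at most $c$} if $\varphi(h)=\int e^{-\lambda h}\,\nu(d\lambda)$ for a signed measure $\nu$ on $\RR_+$ of total variation at most $c$.

\begin{lemma}\label{lem:analytic}
Fix the declarations and the menus, and suppose that every $\varphi_j$ has Laplace norm at most $\frac12$. Let $\mathcal K$ be the set of complex matrices with $|K_{jk}-1|<\frac12$ for all $j,k$. For each agent $i$ there is a holomorphic function on $\mathcal K$, of modulus at most $1$, that equals $\Pr[i\notin S]$ at every real symmetric $K\in\mathcal K$.
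\end{lemma}
\begin{proof}
Let $\nu_j$ be the measure representing $\varphi_j$. Suppose first that $K\in\mathcal K$ is real, not necessarily symmetric, and that the $\nu_j$ are arbitrary non-negative measures of mass at most $1$. By Lemma~\ref{lem:affine}, we may generate the process as follows. With probability $1-\nu_j(\RR_+)$, agent $j$ is \emph{loyal} and never leaves. Otherwise she draws $\lambda$ according to $\nu_j$ and puts each $k\ne j$ on a list, independently with probability $1-e^{-\lambda K_{jk}w_j(k)}$. She leaves once everybody on her list has left.

We decide whether $i$ leaves by a depth-first search from $i$. On visiting $j$, the search fails if $j$ is loyal. Otherwise it goes through the agents $k\ne j$ in a fixed order. It skips $k$ if the visit of $k$ has already been completed, and otherwise asks whether $k$ is on the list of $j$. If the answer is yes, the search fails when the visit of $k$ is in progress, and visits $k$ when $k$ is new.

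If the visit of $i$ is completed, then all visited agents leave, by induction on the order of completion. If the search fails, the lists contain a path from $i$ that reaches a loyal agent or closes a cycle. No agent on this path can be the first of them to leave, so $i$ stays.

Each pair $(j,k)$ is queried at most once. A successful transcript determines the set $D$ of visited agents and, for $j\in D$, the sets $Y_j$ and $Z_j$ of positive and negative answers about her list. Summing over the successful transcripts,
\begin{equation}\label{eq:dfs}
\Pr[i\notin S]=\sum\ \prod_{j\in D}\int\prod_{k\in Y_j}\big(1-e^{-\lambda K_{jk}w_j(k)}\big)\prod_{k\in Z_j}e^{-\lambda K_{jk}w_j(k)}\,\nu_j(d\lambda).
\end{equation}
Read the left-hand side as the polynomial given by Lemma~\ref{lem:affine}. Both sides are then affine in each $\nu_j$. Hence the identity extends, one measure at a time, to all finite signed measures.

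The right-hand side of \eqref{eq:dfs} is holomorphic on $\mathcal K$. If $z=\lambda K_{jk}w_j(k)$, then $|z|\le2\operatorname{Re}z$, and so
\[
|e^{-z}|=e^{-\operatorname{Re}z},\qquad |1-e^{-z}|\le|z|\int_0^1e^{-s\operatorname{Re}z}\,ds\le2\big(1-e^{-\operatorname{Re}z}\big).
\]
In a successful transcript every positive answer starts a new visit, so $\sum_j|Y_j|=|D|-1$. Each summand is therefore bounded in modulus by the same summand for the matrix $\operatorname{Re}K$ and the measures $2|\nu_j|$. These measures are non-negative and have mass at most $1$. The resulting sum is a probability, and the bound follows.
\end{proof}

\section{Approximate Mechanisms}
We now turn truthful rules into lotteries. We begin with a case in which a single exit process suffices.

\subsection{A Ratio Independent of the Number of Agents}
Let $\alpha=1/m$, $\kappa=\sqrt{(2\alpha-\alpha^2)/8}$ and $\eta=8\kappa$, so that $\frac{\sqrt3}{4\sqrt m}\le\kappa\le\frac1{2\sqrt m}$. Draw $\sigma\in\{\pm1\}^A$ uniformly, and run the exit process with $K_{ij}=1$ and the common menu
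\[
V(p,h)=\max\{0,\sigma\cdot p+h\}.
\]
Here $(\nabla V,\partial_hV)$ is $(\sigma,1)$ if $\sigma\cdot p+h\ge0$, and $(0,0)$ otherwise. Then $t_i$ is a function of $\sigma$, and the proof of Lemma~\ref{lem:truthful} shows that $X_i=\sigma t_i$.

Let $b_i=\E[\sigma t_i]$. Since preferences are non-negative, raising a coordinate of $\sigma$ keeps every stable set stable. Thus $t_i$ is non-decreasing in $\sigma$, and $b_i\ge0$. By Bessel's inequality $\norm{b_i}_2\le1$, and hence $\norm{b_i}_1\le\sqrt m$. The following lottery is therefore well defined.

\begin{mechanism}\label{mech:sqrt}
With probability $\frac12$, output $\Ind(\kappa b)$. Otherwise, draw $\sigma$, run the exit process, and output $\Split(F)$ with $F_i=t_i-\alpha\,\sigma\cdot b_i$.
\end{mechanism}

\begin{theorem}\label{thm:sqrt}
For non-negative preferences and weights, Mechanism~\ref{mech:sqrt} is SP and $10\sqrt m$-approximate.
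\end{theorem}
\begin{proof}
Up to a non-negative constant, the marginal $x_i$ is $\frac\kappa2b_i=\frac1{16}\eta\,\E[X_i]$. By \eqref{eq:center},
\[
y_{ij}=\frac{\kappa^2}2\,b_i\cdot b_j+\frac14+\frac1{16}\big(\E[t_it_j]-8\kappa^2\,b_i\cdot b_j\big)=\frac14+\frac1{16}\E[t_it_j].
\]
The marginals are thus a constant plus $\frac1{16}$ of the rule of Lemma~\ref{lem:truthful}, and the mechanism is SP. Since $\E\max\{0,\sigma\cdot p_i\}=\frac12\E|\sigma\cdot p_i|\ge\frac12\norm{p_i}_\infty$, a truthful agent obtains at least $\frac\kappa4\norm{p_i}_\infty+\frac14\norm{w_i}_1$. As $4/\kappa\le10\sqrt m$, the claim follows from \eqref{eq:opt}.
\end{proof}

\subsection{A Polylogarithmic Ratio}
In the previous proof, $\E[X_i]$ could be recovered by correlating $t_i$ with a random sign vector. The price was a menu that behaves like $\norm{p}_2$, whose gradient can have total mass $\sqrt m$. We now use menus built from $\norm p_q$ with $q$ logarithmic, whose gradient has bounded mass. The vector $\E[X_i]$ of one exit process will be recovered from the variables $t_i$ of the next one.

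For a sufficiently large absolute constant $C_0$, let
\[
q=\lceil C_0\log(nm)\rceil,\qquad L=\lceil\log_{3/2}q\rceil,\qquad\tau=2^{-q/4}.
\]
The following two lemmas are proved in the appendix. The first provides menus in which a small perturbation of the membership probability reveals the gradient of the unperturbed menu.

\begin{lemma}\label{lem:menus}
There is an absolute constant $\varepsilon\in(0,1)$ for which the following holds, with $\varepsilon_\ell=\varepsilon4^{-\ell}$. There are menus $V_{\seq}$, indexed by the sequences $\seq$ of at most $L$ vectors in $\{\pm1\}^A$, such that at every $(p,h)$:
\begin{enumerate}
\item[(i)] $\norm{\nabla V_{\seq}}_1\le1$, and all entries of $\nabla V_{\seq}$ are at least $-\tau$;
\item[(ii)] $V_{\seq}\ge0$, and for the empty sequence $V_\emptyset(p,h)\ge\norm p_\infty/(8q)$;
\item[(iii)] $1-\partial_hV_{\seq}(p,\cdot)$ has Laplace norm at most $\frac12$;
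\item[(iv)] if $\seq$ has length $\ell-1<L$ and $\sigma\in\{\pm1\}^A$, there is a number $\Delta$ with $|\Delta|\le m\tau$ such that
\[
\partial_hV_{(\seq,s\sigma)}=\partial_hV_{\seq}+s\,\big(\varepsilon_\ell\,\sigma\cdot\nabla V_{\seq}+\Delta\big)\qquad\text{for both }s=\pm1 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:extrap}
There are a number $\Lambda\in[1,5q]$ and a random variable $\xi$, taking at most $2q$ values in $[-1,1]$, with the following property. If $Q$ is holomorphic in a neighborhood of the disc $|\omega|\le2$ and $|Q|\le1$ on the disc, then
\[
\big|\E[\xi\,Q(\xi^2)]-Q(0)/\Lambda\big|\le2^{1-q}.
\]
\end{lemma}

For $0\le\ell\le L$, the \emph{process of level $\ell$} is defined as follows. For each $r\in[\ell]$, draw a uniform $\sigma_r\in\{\pm1\}^A$, a copy $\xi_r$ of $\xi$, and a uniform sign $s_{ir}$ for each agent $i$, all independently. Then run the exit process with
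\[
V_i=V_{(s_{i1}\sigma_1,\dots,s_{i\ell}\sigma_\ell)},\qquad K_{ij}=1+\sum_{r=1}^\ell2^{-r-2}\,\xi_r^2\,s_{ir}s_{jr}\in\Big[\frac34,\frac54\Big].
\]
The scale $\eta$ is the same at all levels and is chosen below. Put $x_i^\ell=\E[X_i]$ and $y^\ell_{ij}=\E[K_{ij}t_it_j]$. By Lemma~\ref{lem:truthful}, the rule $(\eta x^\ell,y^\ell)$ is truthful. Moreover,
\begin{equation}\label{eq:gram}
y^\ell_{ij}=\sum_{r=0}^\ell2^{-r}\,\E\big[F^{\ell,r}_iF^{\ell,r}_j\big],\qquad\text{where }F_i^{\ell,0}=t_i\text{ and }F^{\ell,r}_i=\tfrac12\xi_rs_{ir}t_i\text{ for }r\ge1 .
\end{equation}
The next lemma is the link between consecutive levels. Let $\beta_\ell=\varepsilon_\ell/(2\Lambda)$.

\begin{lemma}\label{lem:link}
For all declarations, all agents $i$ and all $\ell\in[L]$,
\[
\big\|\E[\sigma_\ell F_i^{\ell,\ell}]-\beta_\ell\, x_i^{\ell-1}\big\|_\infty\le m\tau .
\]
\end{lemma}
\begin{proof}
Condition on $\sigma_\ell$. For $\omega\in[0,1]$, let $Q(\omega)$ be the expectation of $s_{i\ell}t_i$ when $\xi_\ell^2$ is replaced by $\omega$ in the definition of $K$. Then $\E[F^{\ell,\ell}_i\mid\sigma_\ell]=\frac12\E[\xi\,Q(\xi^2)]$.

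Since $s_{i\ell}$ has mean zero, $Q(\omega)$ is the average of $-s_{i\ell}\Pr[i\notin S]$ over the finitely many draws that determine the menus and $K$. For complex $|\omega|\le2$ we have $|K_{jk}-1|\le\frac14$. By Lemma~\ref{lem:analytic} and Lemma~\ref{lem:menus}(iii), $Q$ extends to a function satisfying the hypothesis of Lemma~\ref{lem:extrap}.

It remains to compute $Q(0)$. Condition also on $\sigma_r$, $\xi_r$ and all signs $s_{jr}$ with $r<\ell$, and let $V_j^-$ be the menu of agent $j$ at level $\ell-1$ for these draws. At $\omega=0$, the matrix $K$ is that of level $\ell-1$. The sign $s_{j\ell}$ then affects only $\varphi_j$, and in particular $S^i$ does not depend on $s_{i\ell}$. By Lemma~\ref{lem:menus}(iv), the average of $\varphi_j$ over $s_{j\ell}$ is the function $\varphi_j$ associated with $V^-_j$. By Lemma~\ref{lem:affine}, after averaging over the signs $s_{j\ell}$ with $j\ne i$, the set $S^i$ has exactly its law at level $\ell-1$.

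Given $S^i$ and $s_{i\ell}$, the mean of $t_i$ is $\partial_hV_i(\eta p_i,h_i(S^i))$. By Lemma~\ref{lem:menus}(iv) again, the mean of $s_{i\ell}t_i$ given $S^i$ is within $m\tau$ of $\varepsilon_\ell\,\sigma_\ell\cdot\nabla V_i^-(\eta p_i,h_i(S^i))$. Averaging over everything except $\sigma_\ell$ gives $|Q(0)-\varepsilon_\ell\,\sigma_\ell\cdot x_i^{\ell-1}|\le m\tau$. Lemma~\ref{lem:extrap} now yields
\[
\big|\E[F^{\ell,\ell}_i\mid\sigma_\ell]-\beta_\ell\,\sigma_\ell\cdot x^{\ell-1}_i\big|\le\tfrac12m\tau+2^{-q}\le m\tau .
\]
Multiplying by a coordinate of $\sigma_\ell$ and averaging proves the lemma.
\end{proof}

We are ready to define the mechanism. Let $\mu_\ell=2^{-7-(3/2)^\ell}$ and $\pi_\ell=2^{-\ell-3}$. Our target is the truthful rule
\[
(x^*,y^*)=\sum_{\ell=0}^L\mu_\ell\,(\eta x^\ell,y^\ell).
\]
For $\ell\ge1$, consider
\begin{equation}\label{eq:chi}
\chi_\ell=\frac{\mu_{\ell-1}^2\,\eta^2/\pi_{\ell-1}}{\mu_\ell\,2^{-\ell}\beta_\ell^2}
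=\Big(\frac{\eta\Lambda}{\varepsilon}\Big)^2\,2^{\,6\ell-3-\frac12(3/2)^{\ell-1}} .
\end{equation}
The last factor is bounded uniformly in $\ell$, and $\Lambda\le5q$. We can therefore fix $\eta=c/q$, with an absolute constant $c\in(0,1)$, so that $\chi_\ell\le1$ for all $\ell$. Let $\alpha_\ell\in[0,1]$ solve $2\alpha_\ell-\alpha_\ell^2=\chi_\ell$. Finally, let $J=nm+\binom n2$ be the number of coordinates of a pair $(x,y)$.

\begin{mechanism}\label{mech:main}
Exactly one of the following branches is executed.
\begin{enumerate}
\item[(a)] For each $0\le\ell<L$, with probability $\pi_\ell$: output $\Ind(b)$, where $b_i$ is the entrywise positive part of $(\mu_\ell\eta/\pi_\ell)\,x_i^\ell$.
\item[(b)] For each $0\le r\le\ell\le L$, with probability $8\mu_\ell2^{-r}$: run the process of level $\ell$ and output $\Split(F)$. Here $F_i=F_i^{\ell,\ell}-\alpha_\ell\beta_\ell\,\sigma_\ell\cdot x_i^{\ell-1}$ if $r=\ell\ge1$, and $F=F^{\ell,r}$ otherwise.
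\item[(c)] With probability $\frac14$: let $(x^\circ,y^\circ)$ be the total contribution of (a) and (b) to the marginals, omitting the constants $\frac12$ in the marginals of $\Split$, and let $e=(x^*,y^*)-(x^\circ,y^\circ)$. Choose one of the $J$ coordinates $\iota$ uniformly, and toss a coin that shows heads with probability $\frac12+4Je_\iota$.
\begin{itemize}
\item If $\iota=(i,a)$, send $i$ to $a$ on heads and to $\void$ on tails.
\item If $\iota=\{i,j\}$, send $i$ to a uniform element of $\{a_1,a_2\}$. Send $j$ to the same element on heads and to the other one on tails.
\end{itemize}
All remaining agents go to $\void$.
\item[(d)] With the remaining probability: send everybody to $a_1$.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:main}
For non-negative preferences and weights, Mechanism~\ref{mech:main} is well defined and SP. Whatever the others declare, a truthful agent $i$ has expected utility at least
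\[
\Omega\Big(\frac1{\log^2(nm)}\Big)\norm{p_i}_\infty+\frac14\norm{w_i}_1 .
\]
In particular, the mechanism is $O(\log^2(nm))$-approximate.
\end{theorem}
\begin{proof}
\emph{Feasibility.} Since $(3/2)^\ell\ge\ell$, we have $\mu_\ell\le2^{-7-\ell}\le\pi_\ell$. Branches (a) and (b) thus have total probability at most $\frac14$ each, and (d) has probability at least $\frac14$. By Lemma~\ref{lem:menus}(i), $\norm{x_i^\ell}_1\le1$, so the arguments of $\Ind$ and $\Split$ are admissible. It remains to bound $e$.

The vector $x_i^\circ$ is $\sum_{\ell<L}\mu_\ell\eta\,(x_i^\ell)_+$. Taking positive parts changes each entry by at most $\tau$, and $\mu_L\le2^{-7-q}$. Hence $\norm{x_i^*-x_i^\circ}_\infty\le\tau$.

Up to an error of at most $2\tau$, the contribution of (a) to $y^\circ_{ij}$ is
\[
\sum_{\ell=1}^{L}\frac{\mu_{\ell-1}^2\eta^2}{\pi_{\ell-1}}\;x_i^{\ell-1}\cdot x_j^{\ell-1}.
\]
For (b), use \eqref{eq:gram}, and apply \eqref{eq:center} and Lemma~\ref{lem:link} with $b_i=\beta_\ell x_i^{\ell-1}$. Up to an error of at most $2m\tau$, the contribution of (b) is
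\[
y^*_{ij}-\sum_{\ell=1}^L\mu_\ell\,2^{-\ell}\chi_\ell\,\beta_\ell^2\;x_i^{\ell-1}\cdot x_j^{\ell-1}.
\]
By \eqref{eq:chi} the two sums cancel. For $C_0$ large enough we conclude that
\begin{equation}\label{eq:error}
\norm e_\infty\le3m\tau\le\frac1{64J},
\end{equation}
so the coin in (c) is well defined.

\emph{Strategyproofness.} In branch (c), the coin for coordinate $\iota$ affects no other marginal. Its contribution to the marginal $\iota$ is $\frac1{4J}(\frac12+4Je_\iota)=\frac1{8J}+e_\iota$. The probabilities of the branches do not depend on $\declared$. Hence the marginals of the mechanism are \emph{exactly} $(x^*,y^*)$ plus a non-negative constant, and they form a truthful rule.

\emph{Approximation.} Because of (d), every $y$-coordinate of this constant is at least $\frac14$. By Lemma~\ref{lem:truthful} and Lemma~\ref{lem:menus}(ii), a truthful agent has a non-negative score at every level, and a score of at least $\eta\norm{p_i}_\infty/(8q)$ at level $0$. Her expected utility is therefore at least
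\[
\frac{\mu_0\,c}{8q^2}\norm{p_i}_\infty+\frac14\norm{w_i}_1 .
\]
The ratio follows from \eqref{eq:opt}.
\end{proof}

\subsection{Efficient Sampling}
Mechanism~\ref{mech:main} refers to expectations over exponentially many outcomes. We next show that they need not be computed. We work in the \emph{real-arithmetic model}, in which arithmetic operations, comparisons, elementary functions and uniform draws from $(0,1)$ have unit cost.

We use the linear Bernoulli factory of Huber~\cite[Theorem~1]{huber}. Suppose we are given $C>1$, $\delta\in(0,1)$, and independent tosses of a coin of unknown bias $\beta$ with $C\beta\le1-\delta$. The factory produces a toss of bias exactly $C\beta$, using at most $9.5\,C/\delta$ tosses in expectation and a constant number of operations per toss.

\begin{theorem}\label{thm:time}
For non-negative preferences and weights, there is an SP mechanism with the guarantees of Theorem~\ref{thm:main} that runs in expected time polynomial in $n$ and $m$ in the real-arithmetic model.
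\end{theorem}
\begin{proof}
The menus are given explicitly by \eqref{eq:V} below. Each of their first derivatives is a sum of $O(2^L)$ mixed directional derivatives, of order at most $L+1$, of elementary functions. These can be evaluated by Taylor arithmetic in $L+1$ variables whose squares are set to zero. Since $2^L$ is polynomial in $q$, one run of any level takes polynomial time.

In branches (a) and (b), replace each $x_i^\ell$ by the empirical mean $\hat x_i^\ell$ of $X_i$ over polynomially many fresh runs of level $\ell$. We still have $\norm{\hat x_i^\ell}_1\le1$, so the lotteries remain admissible. Keep the target $(x^*,y^*)$, and define $(x^\circ,y^\circ)$ and $e$ for the modified branches, averaging also over the empirical means. This changes each coordinate of $e$ by $O(\max_{i,\ell}\E\norm{\hat x^\ell_i-x_i^\ell}_1)$. By \eqref{eq:error}, polynomially many runs suffice to ensure $\norm e_\infty\le\delta$, where $\delta=1/(32J)$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

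It remains to toss the coin in (c). One run of each level gives an unbiased estimate of a coordinate of $(x^*,y^*)$. For $(x^\circ,y^\circ)$, draw a branch. If it belongs to (a) or (b), draw the argument of its lottery and evaluate the non-constant part of the marginal; otherwise return $0$. Both estimates lie in $[-1,1]$. Their difference is an unbiased estimate of $e_\iota$ in $[-2,2]$, so we can toss a coin of bias $\frac12-\frac14e_\iota$ in polynomial time.

Multiply this bias by $1/(\frac12+\delta)$; the result is at most $1-\delta$. Exchanging heads and tails gives the bias $(\delta+\frac14e_\iota)/(\frac12+\delta)$. Multiply this by $(\frac12+\delta)/(2\delta)$ to obtain $\frac12+4Je_\iota\le\frac58$. Together, the two factories use $O(J^2)$ estimates in expectation.
\end{proof}

\section{Future Work}
We have not determined the optimal ratio. The best general lower bound that we know of is below $2$, and it remains open whether a constant ratio is possible. An intermediate goal is a ratio that is polylogarithmic in $m$ alone. The constant hidden in Theorem~\ref{thm:main} is large, and we have made no attempt to reduce it.

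Our mechanisms rely on agents maximizing expected utility. It would be interesting to know whether a distribution over deterministic strategyproof mechanisms can have ratio $o(m)$ for all $n$, and whether our guarantees survive when every agent must be given an activity.

\appendix
\section{Appendix: Missing Proofs}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:menus}}
Let $\theta=(3/4)^{q-2}$. For $C_0$ large enough,
\[
q\ge16,\quad L\le q/4,\quad m^{1/q}\le2,\quad m\tau\le\tfrac14,\quad m^{3/2}q\,\theta\le\tau .
\]
Below, $C$ denotes absolute constants that do not depend on $\varepsilon$ or $C_0$.

\paragraph{Construction.}
For $p\ne0$ let $N=\norm p_q$ and $P=\norm p_2$. For $-1\le b\le L$, define
\[
G_b(p,h)=g_b(N,h),\qquad g_b(N,h)=c_b\,\frac{N^q}{(N+h)^{q-1-b}},\qquad c_b=(-1)^b\,\frac{(q-2-b)!}{(q-1)!}.
\]
Then $G_b$ is homogeneous of degree $b+1$, $|c_b|\le(2/q)^{b+1}$, and $\partial_hG_b=G_{b-1}$ for $b\geq0$. Write $D_\sigma=\sigma\cdot\nabla$ for the derivative with respect to $p$ in direction $\sigma$. For $\seq=(\sigma_1,\dots,\sigma_\ell)$, set
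\begin{equation}\label{eq:V}
\Psi_{\seq}=\sum_{I\subseteq[\ell]}\Big(\prod_{r\in I}\varepsilon_rD_{\sigma_r}\Big)G_{|I|},\qquad H=\frac{P^2}{P+h},\qquad V_{\seq}=h+\tfrac18\Psi_{\seq}+\tau H .
\end{equation}
These functions are smooth and $1$-homogeneous for $p\ne0$, where we use their actual derivatives. For $p=0$ we set $V_{\seq}=h$, $\nabla V_{\seq}=0$ and $\partial_hV_{\seq}=1$, so that (i)--(iv) are trivial there.

Separating the sets $I$ that contain the last index gives
\[
\partial_h\Psi_{(\seq,s\sigma)}=\partial_h\Psi_{\seq}+s\,\varepsilon_\ell D_\sigma\Psi_{\seq}
\]
for $\seq$ of length $\ell-1$. The entries of $\nabla H$ lie in $[0,1]$, so (iv) holds with $\Delta=-\varepsilon_\ell\tau D_\sigma H$.

For the other properties we show that $\Psi_{\seq}$ is a small perturbation of $G_0$. By homogeneity, it suffices to work at a point with $N=1$. Put
\[
\rho=\frac1{1+h},\qquad\zeta=1+q(1-\rho)\in[1,2q].
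\]
Primes denote derivatives along a fixed real direction $(\dot p,\dot h)$. The Hessian of a $1$-homogeneous function annihilates the vector $(p,h)$. To check convexity, we may thus subtract a multiple of $(p,h)$ from the direction and assume $\nabla N(p)\cdot\dot p=0$. Let
\[
E=\sum_ap_a^{q-2}\dot p_a^2,\qquad \tilde E=E+\theta\norm{\dot p}_2^2,\qquad Z=\rho^3\big(\norm{\dot p}_2^2+\dot h^2\big).
\]

\paragraph{The unperturbed function.}
At our point, $\partial_aN=p_a^{q-1}$, $N'=0$ and $N''=(q-1)E$. H\"older's inequality gives $\sum_ap_a^{q-1}\le m^{1/q}\le2$. Moreover,
\[
\partial_Ng_0=\frac{q\rho^{q-1}-(q-1)\rho^q}{q-1}\in\Big[\frac{\rho^{q-1}\zeta}q,\ \frac1{q-1}\Big],\qquad\partial_h^2g_0=q\rho^{q+1}.
\]
Consequently,
\begin{equation}\label{eq:base}
\partial_aG_0\ge\frac{\rho^{q+1}\zeta}{q}\,p_a^{q-1},\qquad\norm{\nabla G_0}_1\le\frac2{q-1},\qquad G_0''\ge\frac{\rho^{q+1}}{2q}\big(\zeta qE+q^2\dot h^2\big).
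\end{equation}

\paragraph{Complex perturbations of $p$.}
Let $\gamma=1/400$, and let $\tilde p\in\mathbb C^A$ satisfy $\norm{\tilde p-p}_\infty\le\gamma/q$. Distinguishing the cases $p_a\ge\frac12$ and $p_a<\frac12$, we get
\[
|\tilde p_a|^k\le2p_a^k+\theta\qquad\text{for }k\in\{q-2,q-1,q\}.
\]
Integrating along the segment from $p$ to $\tilde p$ gives $|\sum_a\tilde p_a^q-1|\le5\gamma$. Hence the principal root $\tilde N=(\sum_a\tilde p_a^q)^{1/q}$ is holomorphic in $\tilde p$, and $|\tilde N-1|\le1/(40q)$. Its derivatives are
\[
\partial_a\tilde N=\tilde N^{1-q}\tilde p_a^{q-1},\qquad \tilde N''=(q-1)\Big(\tilde N^{1-q}\sum_a\tilde p_a^{q-2}\dot p_a^2-\frac{(\tilde N')^2}{\tilde N}\Big).
\]
Using the Cauchy--Schwarz inequality for $\tilde N'$, we obtain
\begin{equation}\label{eq:N}
|\partial_a\tilde N|\le C(p_a^{q-1}+\theta),\qquad|\tilde N'|^2\le C\tilde E,\qquad|\tilde N''|\le Cq\tilde E .
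\end{equation}

Next let $0\le b\le L$, and consider complex $\hat N,\hat h$ with $|\hat N-1|\le1/(8\zeta)$ and $|\hat h-h|\le1/(8q)$. Then
\[
\big|\rho(1+\hat h/\hat N)-1\big|=\big|\rho(\hat h-h)/\hat N+(1-\rho)(1/\hat N-1)\big|\le\frac1{2q}.
\]
Since $g_b(\hat N,\hat h)=c_b\hat N^{b+1}(1+\hat h/\hat N)^{-(q-1-b)}$, its modulus is at most $2(4/q)^{b+1}\rho^{q-1-b}$. Distinguishing $\rho\ge\frac12$ and $\rho<\frac12$ shows that $\rho^{q-1-b}\le2^{b+2}(\rho^{q+1}+\theta\rho^3)$. The point $\tilde N$ lies within distance $1/(16\zeta)$ of $1$. Cauchy's estimates therefore give, for $k+k'\le2$,
\[
\big|\partial_N^{k}\partial_h^{k'}g_b(\tilde N,h)\big|\le C\,(8/q)^b\,M\,\zeta^kq^{k'},\qquad\text{where }M=\frac{\rho^{q+1}+\theta\rho^3}q .
\]
By the chain rule, \eqref{eq:N}, the bound $\zeta\le2q$ and \eqref{eq:base},
\begin{align}
|\partial_aG_b(\tilde p,h)|&\le C(8/q)^bM\zeta\,(p_a^{q-1}+\theta)\le C(8/q)^b\big(\partial_aG_0(p,h)+\theta\big),\label{eq:first}\\
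|G_b''(\tilde p,h)|&\le C(8/q)^bM\big(\zeta q\tilde E+q^2\dot h^2\big)\le C(8/q)^b\big(G_0''(p,h)+q\theta Z\big).\label{eq:second}
\end{align}
Finally, for an integer $k\geq1$, the function $(\tilde N+h)^{-k}$ of $h$ is the Laplace transform of $\lambda^{k-1}e^{-\lambda\tilde N}d\lambda/(k-1)!$, which has total variation $(\operatorname{Re}\tilde N)^{-k}$. So $\partial_hG_b(\tilde p,\cdot)$ is the Laplace transform of a complex measure of total variation
\begin{equation}\label{eq:laplace}
|c_{b-1}|\,|\tilde N|^q(\operatorname{Re}\tilde N)^{-(q-b)}\le C(8/q)^b .
\end{equation}
In the same way, $\partial_hG_0(p,\cdot)$ and $\partial_hH(p,\cdot)$ have Laplace norm at most $1$.

\paragraph{Summing the perturbations.}
Let $R_r=\gamma2^{-r}/q$, so that $\sum_rR_r\le\gamma/q$. By Cauchy's formula, with independent uniform points $\omega_r$ on the unit circle,
\[
\Big(\prod_{r\in I}\varepsilon_rD_{\sigma_r}\Big)G_{|I|}(p,h)=\E\Big[\Big(\prod_{r\in I}\frac{\varepsilon_r}{R_r\omega_r}\Big)\,G_{|I|}\Big(p+\sum_{r\in I}R_r\omega_r\sigma_r,\ h\Big)\Big].
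\]
The same formula holds for the derivatives of $G_{|I|}$. Furthermore,
\[
\sum_{\emptyset\ne I\subseteq[\ell]}(8/q)^{|I|}\prod_{r\in I}\frac{\varepsilon_r}{R_r}=\prod_{r=1}^\ell\Big(1+\frac{8\varepsilon}{\gamma}2^{-r}\Big)-1\le e^{8\varepsilon/\gamma}-1 .
\]
Fix $\varepsilon$ so that this is at most $1/C$ for the constants in \eqref{eq:first}--\eqref{eq:laplace}. Then
\begin{equation}\label{eq:pert}
|\partial_a(\Psi_{\seq}-G_0)|\le\partial_aG_0+\theta,\qquad|(\Psi_{\seq}-G_0)''|\le G_0''+q\theta Z .
\end{equation}
Taking real parts of the measures, we also see that $\partial_h\Psi_{\seq}(p,\cdot)$ has Laplace norm at most $2$. Thus $1-\partial_hV_{\seq}(p,\cdot)$ has Laplace norm at most $\frac14+\tau\le\frac12$, which is (iii). The first inequality in \eqref{eq:pert} gives $\partial_aV_{\seq}\ge-\theta\ge-\tau$ and $\norm{\nabla V_{\seq}}_1\le\frac18(\frac4{q-1}+m\theta)+m\tau\le1$, which is (i).

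\paragraph{Convexity.}
By \eqref{eq:pert}, $\Psi_{\seq}''\ge-q\theta Z$. We show that the term $\tau H$ makes up for this. Write $\dot p=\kappa p+\dot p_\perp$ with $\dot p_\perp\perp p$. Since $\nabla N\cdot\dot p=0$, $\nabla N\cdot p=1$ and $\norm{\nabla N}_2\le1$, we have $|\kappa|\le\norm{\dot p_\perp}_2$. Also $1\le P\le\sqrt m$. Differentiating,
\[
H''=\frac{P+2h}{(P+h)^2}\norm{\dot p_\perp}_2^2+\frac{2P^2(h\kappa-\dot h)^2}{(P+h)^3}\ge\frac{\norm{\dot p_\perp}_2^2}{P+h}+\frac{2(h\kappa-\dot h)^2}{(P+h)^3}.
\]
Therefore
\[
\norm{\dot p}_2^2+\dot h^2\le(1+P^2+2h^2)\norm{\dot p_\perp}_2^2+2(h\kappa-\dot h)^2\le2(P+h)^3H''.
\]
As $\rho(P+h)\le\sqrt m$, we get $Z\le2m^{3/2}H''$. Hence $V_{\seq}''\ge(\tau-\frac14m^{3/2}q\theta)H''\ge0$, and $V_{\seq}$ is convex on the convex set $\{p\ge0,\ p\ne0,\ h\ge0\}$.

For fixed $p\neq0$, the function $V_{\seq}-h$ is convex in $h$ and tends to $0$ as $h\to\infty$. It is thus non-increasing and non-negative. Together with (iii), this gives $\partial_hV_{\seq}\in[\frac12,1]$. It also gives $0\le V_{\seq}(p,h)-h\le V_{\seq}(p,0)\le\norm p_\infty$, where the last step uses homogeneity and (i). So $V_{\seq}$ is continuous at $p=0$. Condition \eqref{eq:menu} now follows from convexity and homogeneity when $p\ne0$, and from $V_{\seq}\ge h$ when $p=0$. Hence $V_{\seq}$ is a non-negative menu. Lastly, $V_\emptyset(p,h)\ge V_\emptyset(p,0)\ge\norm p_q/(8(q-1))$, which completes (ii). \qed

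\subsection{Proof of Lemma~\ref{lem:extrap}}
Let $z_1,\dots,z_{2q}$ be the zeros of the Chebyshev polynomial $T_{2q}$. They are the numbers $\pm\sin\frac{(2k-1)\pi}{4q}$ for $k\in[q]$, and $\sin\frac{(2k-1)\pi}{4q}\ge\frac{2k-1}{2q}$. The Lagrange coefficients for evaluation at $0$ are $\lambda_k=-T_{2q}(0)/(z_kT_{2q}'(z_k))$. Since $|T_{2q}(0)|=1$ and $|T'_{2q}(z_k)|=2q/\sqrt{1-z_k^2}\ge2q$, we have
\[
\Lambda:=\sum_{k=1}^{2q}\Big|\frac{\lambda_k}{z_k}\Big|\le\sum_{k=1}^{2q}\frac1{2q\,z_k^2}\le4q\sum_{k\ge1}\frac1{(2k-1)^2}\le5q .
\]
Also $\Lambda\ge\sum_k\lambda_k=1$. Let $\xi$ take the value $\operatorname{sign}(\lambda_k)\,|z_k|$ with probability $|\lambda_k/z_k|/\Lambda$. For every polynomial $Q$ of degree less than $q$, Lagrange interpolation of $z\mapsto Q(z^2)$ gives
\[
\Lambda\,\E[\xi\,Q(\xi^2)]=\sum_k\lambda_kQ(z_k^2)=Q(0).
\]
For $Q$ as in the lemma, the $k$-th Taylor coefficient at $0$ has modulus at most $2^{-k}$. Discarding the terms of degree at least $q$ leaves $Q(0)$ unchanged and changes $Q$ by at most $2^{1-q}$ on $[0,1]$. Since $|\xi|\le1$, the claim follows. \qed

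\end{document}
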